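# LEARNING WHILE COMPUTING CAN DELAY POLICY ITERATION EXPONENTIALLY: LOWER AND UPPER BOUNDS FOR MISSPECIFIED MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The misspecified policy iteration scheme of Jiang and Shanbhag (2015) alternates one step of Howard's algorithm with one update of the model estimate. We ask whether it must be fast when Howard's algorithm is fast on every fixed estimate. We consider discounted Markov decision processes (MDPs) with $m$ state-action pairs, known transitions, and rewards that are affine in a parameter estimated by a running average. (1) We construct MDPs with one unknown reward on which Howard's algorithm solves every fixed estimate in *four* steps from any start, always reaching the same policy. With fair $\pm1$ observations and a suitable initial policy, the misspecified scheme nevertheless stays far from optimal for $2^{\Omega(m)}$ iterations with probability at least $0.99$. The effective horizon of these MDPs is exponential in $m$, as it must be. (2) For any discount factor and any i.i.d. data, the scheme solves its current estimate within $2^{O(m)}$ iterations with probability at least $0.99$, so the exponent in (1) has the right order. (3) If the parameter is scalar, the data are uniform on $[-1,1]$, and fixed estimates are solved in $N\ge6$ steps, then the logarithm of the worst-case delay is $\min\{N^2,m\}$ up to a factor $O(\log m)$.

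## 1 INTRODUCTION

Policy iteration (Howard 1960) is a standard method for solving MDPs. Its appeal is that it often stops after a few steps, even when the discount factor is so close to one that value iteration is impractical. This paper examines whether that advantage survives when the model is learned during the computation.

Consider an MDP with finitely many states, finite action sets $\mathcal A(s)$, and $m=\sum_s|\mathcal A(s)|$ state-action pairs. The transition matrix $\mathbb P$ and the discount factor $\gamma<1$ are known. The rewards $C(s,a;\psi)$, which are maximized, are affine in a parameter $\psi$ ranging over a convex set $\Psi\subseteq\mathbb R^d$. We normalize values by $1-\gamma$:
$$q^\pi_\psi(s,a)=(1-\gamma)C(s,a;\psi)+\gamma\sum_{s'}\mathbb P(s'\mid s,a)\,v^\pi_\psi(s'),\qquad v^\pi_\psi(s)=q^\pi_\psi(s,\pi(s)).$$
Rewards in $[-1,1]$ thus give values in $[-1,1]$. The optimal value is denoted by $v^*_\psi$. One step of Howard's algorithm replaces $\pi$ by a policy $G_\psi(\pi)$ that maximizes $q^\pi_\psi(s,\cdot)$ at every state. Ties are broken by any fixed rule that depends only on $\pi$ and the sets of maximizers.

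When the true parameter $\psi^*$ is unknown, one may first estimate it and then solve the estimated MDP. Jiang and Shanbhag (2015) proposed running the two processes together. They gave error bounds for the resulting versions of value iteration and Q-learning. For policy iteration they stated almost sure convergence, with no rate (their Proposition 2). We study the following basic instance of their Algorithm II, in which $\xi_1,\xi_2,\dots$ are i.i.d. observations in $\Psi$.

> **Algorithm I: Misspecified policy iteration with a running average.**
> Choose a policy $\pi_0$ and $\psi_0\in\Psi$, and set $k=0$.
>
> **Step 1:** Compute
> $$\pi_{k+1}:=G_{\psi_k}(\pi_k),\tag{Computation}$$
> $$\psi_{k+1}:=\psi_k-\tfrac1{k+2}(\psi_k-\xi_{k+1}).\tag{Learning}$$
> **Step 2:** Increase $k$ by one and return to Step 1.

The learning step is stochastic gradient descent on the strongly convex loss $\frac12\mathbb E\|\psi-\xi\|^2$. It gives $\psi_k=(\psi_0+\xi_1+\dots+\xi_k)/(k+1)$.

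Existing guarantees for such schemes rest on contraction. This is true of discounted value iteration with converging data (Federgruen and Schweitzer 1981), of approximate policy iteration (Bertsekas and Tsitsiklis 1996), and of robustness results for linear-quadratic control (Pang and Jiang 2020; Song, Wu, and Iannelli 2024). In the other direction, Howard's algorithm can take exponential time on a fixed MDP (Fearnley 2010; Hollanders, Delvenne, and Jungers 2012), even a deterministic one (Zhong and Ye 2026). Superpolynomial bounds also survive small fixed perturbations (Christ and Yannakakis 2023). Those instances are hard whether or not anything is learned, so they do not measure the cost of learning and computing together. To our knowledge, no superpolynomial separation between the two approaches has been published.

**The delay caused by learning:** Say that an MDP has *depth* at most $N$ if $G_\psi^N(\pi)$ is optimal for $\psi$, for every policy $\pi$ and every $\psi\in\Psi$. On such an MDP, learning first and solving afterwards costs at most $N$ steps. The corresponding quantity for Algorithm I is the *delay*
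$$\tau=\min\{k\ge1:\ \pi_k\text{ is optimal for }\psi_{k-1}\}.$$
This asks only that the scheme solve the estimate it has just used, so it does not charge for statistical error. After describing a simulation device in Section 2, we bound $\tau$ in three settings.

(i) *Two-point data:* In Section 3, we construct MDPs of depth at most four with $\tau\ge2^{\Omega(m)}$ with probability at least $0.99$. The optimal policy does not depend on $\psi$, so the delay is caused entirely by the movement of the estimate.

(ii) *Arbitrary data:* In Section 4, we prove a matching upper bound and an averaged error rate $O(1/\sqrt K)$ that is free of $\gamma$. By (i), the constant in any such rate must be exponential in $m$, even at depth four.

(iii) *Uniform data:* In Section 5, we show that the answer changes for scalar data that are uniform on an interval. Bounded depth then gives polynomial delay, but depth $N$ can still give delay $2^{\Omega(N^2)}$.

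## 2 POLICY ITERATION AS A SWITCHING NETWORK

We first show how to make policy iteration execute a simple kind of network. Fearnley and Savani (2015) simulate Boolean circuits with a single-switch form of policy iteration. Here we need real-valued signals and simultaneous switches.

A *network* has inputs $y_1=1$ and $y_2=\psi\in[-1,1]$, and *gates* $3,\dots,M$. Gate $j$ has finitely many *options*, which are linear forms
$$u_{j,a}=\sum_{l=1}^{j-1}w_{j,a,l}\,y_l,\qquad |w_{j,a,l}|\le9999 .$$
Each gate holds one option and outputs its value as $y_j$. In one step, all gates switch to an option whose present value is largest.

Given a network and $\delta\in(0,1]$, we build an MDP on the states $-1,0,1,\dots,M$. The states $-1,0,1,2$ are absorbing, with rewards $-1,0,1,\psi$ respectively. Put
$$\beta=10^{-2},\qquad\epsilon=10^{-6},\qquad\lambda_1=\lambda_2=1,\qquad\lambda_j=\epsilon^j\ \ (j\ge3),\qquad\gamma=1-\lambda_M\delta .$$
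From any vector $v$ indexed by the states, define signals by
$$y_j=\frac{v(j)-B_j}{\lambda_j},\qquad B_1=B_2=0,\qquad B_j=\sum_{l=1}^{j-1}\beta^{j-l}v(l)\ \ (j\ge3).\tag{1}$$
Substituting (1) into an option gives $\lambda_ju_{j,a}=\sum_{l=1}^{j-1}e_{j,a,l}\,v(l)$, with coefficients independent of $v$. Since $\lambda_j/\lambda_r\le\epsilon^{j-r}$ for $1\le r<j$,
$$|e_{j,a,l}|\le9999\sum_{r=l}^{j-1}\epsilon^{j-r}\beta^{r-l}\le9999\,\beta^{j-l}\sum_{t\ge1}10^{-4t}=\beta^{j-l}.$$

For each option $a$, state $j$ has an *ordinary* action with reward zero. It moves to $l\in\{1,\dots,j-1\}$ with probability $(\beta^{j-l}+e_{j,a,l})/\gamma$, and otherwise to state $0$. These probabilities are nonnegative and sum to at most $2/(99\gamma)<1$. For every policy $\pi$, with signals computed from $v=v^\pi_\psi$, we then have $y_1=1$, $y_2=\psi$, and
$$q^\pi_\psi(j,a)=B_j+\lambda_ju_{j,a},\qquad|q^\pi_\psi(j,a)|\le2/99.\tag{2}$$

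Each gate also has one *special* action. At $j<M$ it is *jump*, which has reward zero and moves to $M$ with probability $0.95$ and to $-1$ otherwise. At $M$ it is *stay*, a self-loop with reward one.

A policy is *closed* if it stays at $M$, and *open* otherwise. Let $\pi^*$ take the special action at every gate.

**Lemma 1 (Simulation of a network)** Let $\psi\in[-1,1]$ and $\pi'=G_\psi(\pi)$.

(i) If $\pi$ is closed, then $\pi'=\pi^*$. Moreover, $\pi^*$ is the unique optimal policy, and $v^*_\psi\ge0.89$ at every gate.

(ii) If $\pi$ is open, then $v^\pi_\psi\le0.03$ at every gate. We have $y_j=u_{j,\pi(j)}$ when $\pi(j)$ is ordinary, and $y_j\le-2$ when $\pi(j)$ is jump. At each gate $j<M$, $\pi'(j)$ is a largest option.

(iii) If $\pi$ is open, then $\pi'(M)$ is either stay or a largest option. Let $\Gamma=\max_au_{M,a}-y_M$. Then $\pi'$ is closed if $\Gamma\le\delta/2$, and open if $\Gamma\ge2\delta$.

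*Proof.* (i) Here $v(M)=1$, so stay has $q$-value $1$ and jump has $q$-value $0.9\gamma>0.89$. By (2), these actions are strictly best. Since $\pi^*$ is closed, it is strictly greedy for its own value, and hence uniquely optimal.

(ii) Now $|v(M)|\le2/99$. Jump therefore has $q$-value at most $\gamma(0.95\cdot\frac2{99}-0.05)<-0.03$, which is below that of every ordinary action. If gate $j$ jumps, then $|B_j|\le1/99$ gives $y_j\le(-0.03+1/99)/\lambda_j\le-2$. The remaining claims follow from (1) and (2).

(iii) The best ordinary $q$-value at $M$ is $v(M)+\lambda_M\Gamma$. The $q$-value of stay is $v(M)+\lambda_M\delta(1-v(M))$, and $\frac12<1-v(M)<2$. ∎

Thus stay is very profitable, but it is overlooked as long as gate $M$ keeps finding a more attractive option. The same principle underlies the deceleration lanes of Friedmann (2009) and Fearnley (2010). In our construction the attractive options come only from changes in $\psi$.

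## 3 MISSPECIFIED POLICY ITERATION WITH TWO-POINT DATA

We need a small network that notices exponentially small changes in $\psi$. It must also fall silent as soon as $\psi$ stops moving, whatever its initial configuration. We amplify changes by iterating the tent map $T(x)=2|x|-1$ on $[-1,1]$, as in folding analog-to-digital converters (Smith 1956) and in depth separations for neural networks (Telgarsky 2016).

Fix integers $n\ge1$ and $L\ge0$, and put
$$h=\frac1{960},\qquad\Theta=\{-1,-1+h,\dots,1-h\},\qquad\eta=\frac h{2L+2},\qquad\delta=\frac\eta2 .$$
The network has four parts, listed in order.

1. *Tracks.* There are two tracks, one with $x_0=(2\psi-1)/3$ and one with $x_0=(2\psi+1)/3$. On each, for $0\le i<n$, a folding gate has options $x_i$ and $-x_i$. Its output is $f_i$, and $x_{i+1}=2f_i-1$.

2. *Detectors.* There is one detector for each track, each $0\le i\le n$, each choice $x\in\{x_i,-x_i\}$, and each $\theta\in\Theta$. Its lower gate has options $0$ and $x-\theta$. Its upper gate has options $0$ and $x-1$. Its signal $z$ is the upper output minus the lower output.

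3. *Timer (absent if $L=0$).* An alarm gate has the option $0$ and an option $z-3h/4$ for each detector. Let $b_1$ be $-4/(3h)$ times its output. For $1\le j<L$, two gates have the options $\{0,b_j-\frac13\}$ and $\{0,b_j-\frac23\}$. Let $b_{j+1}$ be three times the difference of their outputs, first minus second.

4. *Final gate.* Gate $M$ has the option $0$, an option $z-\eta/4$ for each detector, and the options $(L+1-j)\eta b_j$ for $1\le j\le L$.

All coefficients are at most $1280$ in absolute value, so Section 2 yields an MDP, which we call $\mathcal M(n,L)$. For an absolute constant $c$, it satisfies
$$m\le c(n+L),\qquad\frac1{1-\gamma}\le2^{c(n+L)}.\tag{3}$$
The main result of this section uses $L=0$. The timer is needed in Section 5.

Consider a run $\pi_{k+1}=G_{\psi_k}(\pi_k)$ driven by an *arbitrary* sequence $\psi_k\in[-1,1]$. Write $\Delta_k=|\psi_k-\psi_{k-1}|$. A superscript $k$ on a signal denotes its value under $(\pi_k,\psi_k)$. In Lemmas 2–4, $\pi_0$ is arbitrary, and the policies are assumed open at all times mentioned.

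The first lemma says that a track corrects many wrong signs in a single step. Define $F$ on $(-2,2)$ by $F(x)=x$ for $|x|\le1$ and $F(x)=\operatorname{sgn}(x)(2-|x|)$ otherwise.

**Lemma 2 (Self-correction of a track)** Suppose $|x_i^k|<2$. Then $F(x_i^k)=T^i(x_0^k)$, and
$$\big|x_j^{k+1}-T^j(x_0^k)\big|=\tfrac23\,2^j\Delta_{k+1}\qquad\text{for }0\le j\le\min\{i+1,n\}.\tag{4}$$
In particular, if $|x_i^k|\le1$, then $|x_i^{k+1}-x_i^k|=\frac23\,2^i\Delta_{k+1}$.

*Proof.* If $|x_{j+1}^k|<2$, then $f_j^k\in(-\frac12,\frac32)$. By Lemma 1(ii), that folding gate does not jump, so $x_j^k=\pm f_j^k$ and $|x_j^k|<2$. By downward induction, these statements hold for every $j<i$.

For $f\in(-\frac12,\frac32)$ we have $F(2f-1)=T(F(f))$. Indeed, both sides equal $-2f-1$ on $(-\frac12,0]$, equal $2f-1$ on $[0,1]$, and equal $3-2f$ on $[1,\frac32)$. Since $T\circ F$ is even, $F(x_{j+1}^k)=T(F(x_j^k))$ for $j<i$. As $|x_0^k|\le1$, it follows that $F(x_j^k)=T^j(x_0^k)$ for all $j\le i$.

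The map $F$ preserves signs. Hence the folding gate at each level $j\le\min\{i,n-1\}$ selects a sign $s_j$ with $s_jT^j(x_0^k)=|T^j(x_0^k)|$. With these signs held, each $x_j$ in (4) is an affine function of $x_0$ with slope $\pm2^j$, and its value at $x_0^k$ is $T^j(x_0^k)$. This proves (4). ∎

**Lemma 3 (Detectors respond only to movement)** For every detector,
$$z^{k+1}=\begin{cases}0,&x^k<\theta,\\ \theta-x^{k+1},&\theta<x^k<1,\\ \theta-1,&x^k>1,\end{cases}\tag{5}$$
and one of the two adjacent formulas holds if $x^k\in\{\theta,1\}$. If $z^{k+1}>0$, then $\Delta_{k+1}>0$ and $z^{k+2}=0$.

*Proof.* Formula (5) records the options chosen by the two gates. If $z^{k+1}>0$, the middle formula applies, so $x^{k+1}<\theta\le x^k\le1$. The last assertion of Lemma 2 gives $\Delta_{k+1}>0$. Applying (5) once more gives $z^{k+2}=0$. ∎

Next we identify movements that are certain to be detected. Define
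$$\rho_0=\tfrac14,\qquad\rho_k=\max\{\rho_{k-1}/2,\ \Delta_k,\ 2^{-n-2}\},$$
and call step $k\ge1$ *visible* if $\Delta_k\ge\rho_{k-1}/40$. Roughly, a step is visible unless it is much shorter than the recent ones.

**Lemma 4 (Visible steps are detected)** If step $k+1$ is visible, then some detector has $z^{k+1}\ge h$.

*Proof.* We use the familiar one-third shift of dyadic grids. Induction on $i$ gives $1-|T^i(x)|=\operatorname{dist}(2^i(x+1),2\mathbb Z)$ on $[-1,1]$. The inputs of the two tracks differ by $2/3$, and $\operatorname{dist}(2^{i+1}/3,2\mathbb Z)=2/3$. So, for every $i$ and $\psi$,
$$|T^i(x_0)|\le\tfrac23\quad\text{on at least one track.}\tag{6}$$

Let $i_k=\max\{0,\lfloor\log_2(1/(4\rho_k))\rfloor\}$. Then $i_0=0$, $i_{k+1}\le\min\{i_k+1,n\}$, and $2^{i_k}>1/(8\rho_k)$. If $i_k\ge1$, we also have $2^{i_k}\Delta_k\le1/4$.

We claim that $|x^k_{i_k}|<2$ on both tracks and $|x^k_{i_k}|<1$ on at least one. If $i_k=0$, this follows from $|x_0^k|\le1$ and (6). Otherwise, the claim at time $k-1$ and (4) place $x^k_{i_k}$ within $1/6$ of $T^{i_k}(x_0^{k-1})\in[-1,1]$ on both tracks. Then (6) completes the induction.

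Now take $i=i_k$ and a track with $|x_i^k|<1$. By Lemma 2,
$$|x_i^{k+1}-x_i^k|>\frac23\cdot\frac1{8\rho_k}\cdot\frac{\rho_k}{40}=2h.$$
Choose $x=\pm x_i$ so that $x$ decreases, and let $\theta$ be the largest point of $\Theta$ strictly below $x^k$. Then $\theta\ge x^k-h$, and (5) gives $z^{k+1}=\theta-x^{k+1}\ge h$. ∎

We can now compare a fixed estimate with a moving one.

**Lemma 5 (Fixed estimates)** $\mathcal M(n,L)$ has depth at most $L+4$.

*Proof.* Let $\psi_k$ be constant and let $\pi_0$ be arbitrary. By Lemma 1(i), it suffices to show that $\pi_0,\dots,\pi_{L+3}$ cannot all be open. Suppose they are.

By Lemma 3, all detectors have $z^k\le0$ for $k\ge1$. The alarm gate therefore holds the option $0$ from time $2$ on. Since $b_j^k=0$ implies $b_{j+1}^{k+1}=0$, we get $b_j^k=0$ for $k\ge j+1$.

At times $L+1$ and $L+2$, the detector options of gate $M$ are thus negative, and all its other options are zero. So $\pi_{L+2}$ holds one of the latter, and $\Gamma^{L+2}=0$. By Lemma 1(iii), $\pi_{L+3}$ is closed, a contradiction. ∎

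For the lower bounds we take $\psi_0=0$ and the following initial policy $\pi^\circ$. Folding gates hold $+x_i$. In the detector with $x=x_0=(2\psi-1)/3$ and $\theta=0$, the lower gate holds $x-\theta$. All other gates hold the option $0$.

The distinguished detector has $z^0=1/3$ and, by (5), $z^1=0$. All other detectors have $z^0=0$. Declare step $0$ visible. Then Lemmas 3 and 4 give, for all $k\ge0$ while the policies are open,
$$z^k>0\ \Rightarrow\ z^{k+1}=0,\qquad\qquad\text{step }k\text{ visible}\ \Rightarrow\ \text{some }z^k\ge h.\tag{7}$$

**Lemma 6 (Moving estimates)** Let $\psi_0=0$ and $\pi_0=\pi^\circ$. Suppose that for each $0\le k<K$, at least one of the steps $\max\{0,k-L\},\dots,k$ is visible. Then for each $0\le k\le K$, the policy $\pi_k$ is open and $y_M^k\in\{0,-\eta/4\}$.

*Proof.* We first describe the timer while the policies are open. If the alarm gate selects a detector option at time $t$, that detector has $z^t\ge3h/4$, so (7) gives $b_1^{t+1}=1$. Otherwise $b_1^{t+1}=0$. All $b_j^0$ vanish, so by induction $b_j^t\in\{0,1\}$ and $b_{j+1}^{t+1}=b_j^t$. In particular, a visible step $t$ gives $b_j^{t+j}=1$ for $1\le j\le L$.

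The conclusion holds at time $0$. Suppose it holds up to some $k<K$. If step $k$ is visible, some detector option of gate $M$ is at least $h-\eta/4\ge\eta$. If step $k-j$ is visible for some $1\le j\le L$, the $j$th timer option is at least $\eta$. Hence $\Gamma^k\ge\eta=2\delta$. By Lemma 1(iii), $\pi_{k+1}$ is open, and at $M$ it holds an option that was largest, and positive, at time $k$.

If this is a detector option, (7) gives $y_M^{k+1}=-\eta/4$.

Otherwise it is the $j$th timer option, whose value at time $k$ was at most $L\eta<h/2$. If $j=1$, maximality gives $z^k<h/2+\eta/4<3h/4$ for all detectors, so $b_1^{k+1}=0$. If $j\ge2$, maximality gives $b_{j-1}^k=0$, so $b_j^{k+1}=0$. In both cases $y_M^{k+1}=0$. ∎

Our main lower bound follows.

**Proposition 1 (Exponential delay at depth four)** For every $n\ge1$, the MDP $\mathcal M(n,0)$ has at most $cn$ state-action pairs and $1/(1-\gamma)\le2^{cn}$. Its rewards lie in $[-1,1]$, and only one of them depends on $\psi\in[-1,1]$. The following hold.

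(i) The same policy $\pi^*$ is uniquely optimal for every $\psi$, and $G_\psi^4(\pi)=\pi^*$ for all $\pi$ and $\psi$.

(ii) Run Algorithm I from $(\pi^\circ,0)$ with data uniform on $\{-1,1\}$. With probability at least $0.99$,
$$v^{\pi_k}_\psi(s)\le0.03\qquad\text{while}\qquad v^*_\psi(s)\ge0.89$$
for all $k\le2^n$, all $\psi$, and all states $s$ with more than one action. On this event, $\tau>2^n$.

*Proof.* The size bounds are (3), and (i) follows from Lemmas 1 and 5.

For (ii), note that $\Delta_k=|\xi_k-\psi_{k-1}|/(k+1)\le2/(k+1)$. By induction, for any data in $[-1,1]$,
$$\rho_k\le\frac2{k+1}\qquad(0\le k\le2^n).\tag{8}$$
Let $S_k=\xi_1+\dots+\xi_k$. Since $\cosh6<e^{5.4}$, the two processes $\exp(\pm6S_k-5.4k)$ are nonnegative supermartingales starting at $1$. If $|\psi_k|\ge0.9$ for some $k$, one of them reaches $e^{5.4}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $2e^{-5.4}<0.01$. Outside that event,
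$$\Delta_k\ge\frac{0.1}{k+1}\ge\frac1{20k}\ge\frac{\rho_{k-1}}{40}\qquad(1\le k\le2^n).$$
All these steps are visible, and Lemmas 6 and 1 finish the proof. ∎

Three variations show what causes the delay.

*One pause ends it.* Let $L=0$. Suppose that steps $0,\dots,k-1$ are visible and that the learner then skips one update, so that $\psi_k=\psi_{k-1}$. Lemmas 3 and 6 give $\Gamma^k\le\eta/4=\delta/2$. Hence $\pi_{k+1}$ is closed and $\pi_{k+2}=\pi^*$.

*Noise is not needed.* If $\xi_k\equiv1/2$, the learner is exact gradient descent and $\Delta_k=1/(2k(k+1))$. Step $1$ is visible, and induction gives $\rho_k\le2\Delta_k\le6\Delta_{k+1}$ for $1\le k\le2^{n/2}$. Lemma 6 then yields $\tau>2^{n/2}$.

*The unknown may be a transition probability.* Give state $2$ reward zero, and let it move to state $1$ with probability $(1+\psi)/2$ and to state $-1$ otherwise. Then $v(2)=\gamma\psi$, and the proofs above are unchanged if we set $\lambda_2=\gamma$. All rewards are now known, and the $\xi_k$ are observed transitions out of state $2$.

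## 4 MISSPECIFIED POLICY ITERATION WITH ARBITRARY DATA

We now show that the delay is at most exponential in $m$, whatever the discount factor. We need a bound on level crossings of a random walk. Siegmund-Schultze and von Weizsäcker (2007) proved that any fixed walk crosses a given level at time $k$ with probability $O(k^{-1/2})$. We use a cumulative version with a universal constant, which follows from the standard influence bound for monotone Boolean functions (see O'Donnell 2014).

**Lemma 7 (Level crossings)** Let $S_k=s+X_1+\dots+X_k$, where $s\in\mathbb R$ and the $X_j$ are i.i.d. real random variables. The expected number of $k\in\{1,\dots,K\}$ with $\mathbf 1[S_k>0]\ne\mathbf 1[S_{k-1}>0]$ is at most $5\sqrt K$.

*Proof.* Fix $k$. Let the $X_j'$ be independent copies of the $X_j$, and put $A_j=\{S_k-X_j+X_j'\le0<S_k\}$.

Condition on the unordered pairs $\{X_j,X_j'\}$, and let independent fair signs $\sigma_j$ decide whether $X_j$ is the larger member. Then $\phi(\sigma)=\mathbf 1[S_k>0]$ is nondecreasing, so the conditional probability of $A_j$ is $\mathbb E[\phi\,\sigma_j]$. These probabilities sum to $\mathbb E[(\phi-\frac12)\sum_{j\le k}\sigma_j]\le\sqrt k/2$. Removing the conditioning and using exchangeability gives $\Pr(A_k)\le1/(2\sqrt k)$.

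Suppose $\Pr(X_1\le0)\ge\frac12$. The independent events $\{S_{k-1}\le0<S_k\}$ and $\{X_k'\le0\}$ together imply $A_k$, so an upward crossing at time $k$ has probability at most $1/\sqrt k$. Otherwise $\Pr(X_1\ge0)\ge\frac12$, and exchanging $X_k$ with $X_k'$ gives the same bound for downward crossings.

Thus crossings in one direction have expected number at most $2\sqrt K$. The directions alternate, so the expected total is at most $4\sqrt K+1$. ∎

**Proposition 2 (Discount-free upper bound)** Run Algorithm I on any MDP with $m$ state-action pairs, known transitions, and rewards affine in $\psi\in\Psi\subseteq\mathbb R^d$, with any i.i.d. data in $\Psi$. The following hold for every $K\ge1$.

(i) $\Pr(\tau>K)\le6m^24^m/\sqrt K$.

(ii) Suppose also that $|C|\le1$, that $C$ is $L_C$-Lipschitz in $\psi$ for the Euclidean norm, and that the data have mean $\psi^*$ and $\mathbb E\|\xi-\psi^*\|^2\le\nu^2$. Then
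$$\frac1K\sum_{k=1}^K\mathbb E\big\|v^*_{\psi^*}-v^{\pi_k}_{\psi^*}\big\|_\infty\le\frac{12m^24^m+4L_C(\nu+\|\psi_0-\psi^*\|)}{\sqrt K}.$$

*Proof.* (i) There are at most $2^m$ policies. A Howard step strictly improves a nonoptimal policy and preserves optimality, so the depth is at most $N=2^m$.

Consider the functions $\varphi(\psi)=q^\pi_\psi(s,a)-q^\pi_\psi(s,a')$, over all $\pi$, $s$ and ordered pairs $(a,a')$. There are at most $m^22^m$ of them, and the indicators $\mathbf 1[\varphi(\psi)>0]$ determine the map $G_\psi$. Each $\varphi$ is affine, so
$$(k+1)\varphi(\psi_k)=\varphi(\psi_0)+\varphi(\xi_1)+\dots+\varphi(\xi_k)$$
is a random walk. By Lemma 7, the expected number of $t\le K$ with $G_{\psi_t}\ne G_{\psi_{t-1}}$ is at most $5m^22^m\sqrt K$.

If $k\ge N$ and $G_{\psi_{k-N}}=\dots=G_{\psi_{k-1}}$, then $\pi_k$ is optimal for $\psi_{k-1}$. Let $Z$ count the $k\in\{1,\dots,K\}$ for which $\pi_k$ is not optimal for $\psi_{k-1}$. Each change of the map affects at most $N$ values of $k$, so
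$$\mathbb EZ\le N\big(1+5m^22^m\sqrt K\big)\le6m^24^m\sqrt K.$$
Since $\tau>K$ means $Z=K$, Markov's inequality gives (i).

(ii) An index counted by $Z$ contributes at most $2$ to the sum. Any other index contributes at most $2L_C\|\psi_{k-1}-\psi^*\|$, because every $v^\pi_\psi$ is $L_C$-Lipschitz in $\psi$. Finally, $\mathbb E\|\psi_{k-1}-\psi^*\|\le(\nu+\|\psi_0-\psi^*\|)/\sqrt k$ and $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. ∎

In Proposition 1 we have $L_C=\nu=1$ and $\psi_0=\psi^*$, and the left side of (ii) exceeds $0.8$ at $K=2^n$. The exponential numerator is therefore unavoidable, even at depth four.

## 5 MISSPECIFIED POLICY ITERATION WITH UNIFORM DATA

With two-point data the estimate typically never takes an unusually short step. With uniform data it occasionally does, and a run of very short steps acts like a pause. The next result measures how long one must wait for such a run.

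**Proposition 3 (Delay under uniform data)** Let $\Psi=[-1,1]$, and let the data in Algorithm I be uniform on $[-1,1]$.

(i) For every $\ell\ge1$, the MDP $\mathcal M(\ell^2+2\ell,\,2\ell)$ has $O(\ell^2)$ state-action pairs and depth at most $2\ell+4$. Starting from $(\pi^\circ,0)$, we have $\tau>2^{\ell^2}$ with probability at least $0.99$.

(ii) For every MDP with known transitions, affine rewards, $m$ state-action pairs and depth at most $N$, where $N\ge1$, and for every start,
$$\mathbb E\tau\le1+N(3Nm^N)^N .$$

*Proof.* (i) Write $L=2\ell$, $n=\ell^2+L$ and $K=2^{\ell^2}$. The size and depth follow from (3) and Lemma 5. By Lemma 6, $\tau>K$ unless steps $t+1,\dots,t+L+1$ are all invisible for some $0\le t<K$.

Fix $t$ and suppose this happens. An invisible step $k$ has $\rho_k=\max\{\rho_{k-1}/2,2^{-n-2}\}$. Together with (8) and $2^{-n-2}=2^{-L}/(4K)$, this gives $\rho_{t+j}\le2^{1-j}/(t+1)$ for $0\le j\le L$. Invisibility of step $t+j+1$ then implies
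$$|\xi_{t+j+1}-\psi_{t+j}|<\frac{t+j+2}{t+1}\cdot\frac{2^{-j}}{20}\le\frac{(j+2)2^{-j}}{20}\le\frac{2^{-j/2}}9 .$$
Given the past, this has probability at most $2^{-j/2}/9$. The product over $0\le j\le L$ is $9^{-L-1}2^{-L(L+1)/4}\le9^{-3}/K$. A union bound over $t$ proves (i).

(ii) Fix a policy $\pi$. At state $s$, the upper envelope of the affine functions $\psi\mapsto q^\pi_\psi(s,a)$ has at most $|\mathcal A(s)|-1$ breakpoints, and the set of maximizers is constant between them. So, apart from finitely many points, $\Psi$ splits into at most $m$ intervals on which $G_\psi(\pi)$ is constant. Repeating this inside each interval gives at most $m^N$ intervals on which all of $G_\psi(\pi),\dots,G^N_\psi(\pi)$ are constant.

Let $k\ge1$ and condition on $\xi_1,\dots,\xi_{k-1}$, which determine $\pi_k$. Take the partition for $\pi=\pi_k$. The estimate $\psi_k$ is uniform on an interval of length $2/(k+1)$. That interval contains an open interval $I$ of length $r=2m^{-N}/(k+1)$ lying in a single piece of the partition.

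With probability $m^{-N}/3$, the estimate $\psi_k$ falls in the middle third of $I$. For each $j>k$, we have $\Delta_j\le r/(3N)$ whenever $|\xi_j-\psi_{j-1}|\le2m^{-N}/(3N)$. Given the past, the latter event has probability at least $m^{-N}/(3N)$.

Hence $\psi_k,\dots,\psi_{k+N-1}$ all lie in $I$ with conditional probability at least $p=(3Nm^N)^{-N}$. In that case $\pi_{k+N}=G^N_{\psi_{k+N-1}}(\pi_k)$, so $\tau\le k+N$. Applying this at $k=1,1+N,1+2N,\dots$ gives $\mathbb E\tau\le1+N/p$. ∎

To compare the two data laws, fix $\Psi=[-1,1]$ and $\psi_0=0$. Let $D(m,N)$ be the largest median of $\tau$ over all discount factors, all initial policies, and all MDPs as in Section 1 with at most $m$ state-action pairs and depth at most $N$. Propositions 1–3 give absolute constants $c_1,c_2>0$ such that, for all sufficiently large $m$,
$$c_1m\le\log D(m,N)\le c_2m\qquad\text{(data uniform on }\{-1,1\},\ N\ge4),$$
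$$c_1\min\{N^2,m\}\le\log D(m,N)\le c_2\min\{N^2\log m,\,m\}\qquad\text{(data uniform on }[-1,1],\ N\ge6).$$

## 6 FINAL COMMENTS AND CONCLUDING REMARKS

The convergence statement of Jiang and Shanbhag for misspecified policy iteration cannot be strengthened to a bound polynomial in the size of the MDP and in the running time of Howard's algorithm on fixed estimates. This already fails for one unknown reward, a quadratic learning problem, and steplengths of order $1/k$. For running averages and affine rewards a discount-free rate does hold, and its best constant is $2^{\Theta(m)}$.

Three comments concern the scope of these results. First, the long horizon in Proposition 1 is necessary. Let $e_k=\|v^*_{\psi_k}-v^{\pi_k}_{\psi_k}\|_\infty$. A Howard step contracts the error by $\gamma$, so $e_{k+1}\le\gamma e_k+2L_C\Delta_{k+1}$. With bounded rewards and data, and $L_C=O(1)$, this gives $e_k=O(\log k/((1-\gamma)k))$. A constant error can therefore last exponentially long only if $1/(1-\gamma)$ is exponential.

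Second, the lower bounds use a chosen initial policy, exact policy evaluation, and exponentially small transition probabilities that are known exactly. The constants have not been optimized. We do not treat the case in which every row of the transition matrix is estimated from samples.

Third, two gaps remain. Depth one forces $\tau=1$, and we do not know whether depth two or three already permits exponential delay. For uniform data, the upper and lower bounds on $\log D(m,N)$ differ by a factor of order at most $\log m$.

## REFERENCES

Bertsekas, D. P., and J. N. Tsitsiklis. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

Christ, M., and M. Yannakakis. 2023. "The Smoothed Complexity of Policy Iteration for Markov Decision Processes". In *Proceedings of STOC*. arXiv:2212.00083.

Fearnley, J. 2010. "Exponential Lower Bounds for Policy Iteration". In *Proceedings of ICALP*. arXiv:1003.3418.

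Fearnley, J., and R. Savani. 2015. "The Complexity of the Simplex Method". In *Proceedings of STOC*.

Federgruen, A., and P. J. Schweitzer. 1981. "Nonstationary Markov Decision Problems with Converging Parameters". *Journal of Optimization Theory and Applications* 34:207–241.

Friedmann, O. 2009. "An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It". In *Proceedings of LICS*.

Hollanders, R., J.-C. Delvenne, and R. M. Jungers. 2012. "The Complexity of Policy Iteration Is Exponential for Discounted Markov Decision Processes". In *Proceedings of the IEEE Conference on Decision and Control*.

Howard, R. A. 1960. *Dynamic Programming and Markov Processes*. MIT Press.

Jiang, H., and U. V. Shanbhag. 2015. "Data-Driven Schemes for Resolving Misspecified MDPs: Asymptotics and Error Analysis". In *Proceedings of the 2015 Winter Simulation Conference*.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

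Pang, B., and Z.-P. Jiang. 2020. "Robust Reinforcement Learning: A Case Study in Linear Quadratic Regulation". arXiv:2008.11592.

Siegmund-Schultze, R., and H. von Weizsäcker. 2007. "Level Crossing Probabilities I: One-Dimensional Random Walks and Symmetrization". *Advances in Mathematics* 208. arXiv:math/0406392.

Smith, B. D. 1956. "An Unusual Electronic Analog-Digital Conversion Method". *IRE Transactions on Instrumentation* PGI-5.

Song, B., C. Wu, and A. Iannelli. 2024. "Convergence and Robustness of Value and Policy Iteration for the Linear Quadratic Regulator". arXiv:2411.04548.

Telgarsky, M. 2016. "Benefits of Depth in Neural Networks". In *Proceedings of COLT*.

Zhong, H., and Y. Ye. 2026. "Policy Iteration Is Not Polynomial for Deterministic Markov Decision Processes: The Price of Algorithmic Anarchy". arXiv:2609.40147.
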